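# What Classification by Feature Partitioning Learns from Noisy Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Classification by Feature Partitioning* (CFP) algorithm never changes the class of an interval that it has generalized, except at isolated points. This paper determines the cost of that commitment under arbitrary label noise. On a continuous feature with $K$ classes, CFP multiplies the noise rate by at most $(1+o(1))\sqrt{\ln K}$. The bound holds at every sample size and has no additive term, and its leading constant is the best possible. The limiting error for small generalization limits is also computed exactly, when generalization is allowed on both sides of an example. It equals that of the *three nearest neighbor* rule for two classes, is never larger for more classes, and is at most $1.316$ times the Bayes error. Finally, the weight update is shown to reduce the error of the whole algorithm, in the limit, to exactly that of its best single feature.

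## 1 Introduction

The CFP algorithm of Şirin and Güvenir [10, 6] learns each feature separately. When two neighboring examples have the same class and lie within a generalization limit $D$, the interval between them receives that class. A later example that contradicts the interval is stored as a point, and the two remaining pieces keep the old class. The features then vote, with weights that are also learned.

The analysis in [10] treats noise-free examples and equal weights, and tolerance to noise is supported by experiments. Such tolerance is far from evident. Two mislabeled examples that arrive early can spoil an interval, and no amount of later data will repair it. We ask how much of the feature line is spoiled in this way, and what classifier is finally obtained.

The first answer holds for any $D$ and any sample size. Suppose that the data disagree with a concept, in an arbitrary manner, with probability $\epsilon$, and that the concept is one on which CFP cannot overgeneralize. Then a wrong class is assigned with probability at most $(1+o(1))\sqrt{\ln K}\,\epsilon$, where $o(1)$ refers to growing $K$. There are distributions that attain this bound.

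The second answer concerns small $D$, with generalization on both sides. Where the class probabilities are $p_1,\dots,p_K$, class $a$ is finally assigned with probability proportional to $p_a^2/(1+2p_a)$. For two classes this is the law of a majority of three examples, although no such majority is ever taken.

The next section describes the update rule as a random process. Section 3 proves these results, together with the speed of convergence and the effect of the weights. Section 4 discusses earlier work, and Section 5 compares the limiting errors numerically.

## 2 The CFP Update Rule

Until Theorem 6 we consider one feature, with $K\ge2$ and $0<D\le1$. The training examples $Z_t=(X_t,Y_t)$ and a test example $Z=(X,Y)$ are independent, with a common law $P$ on $[0,1]\times\{1,\dots,K\}$. The only assumption is that the law $\mu$ of $X$ has no atoms. We call $\mu(I)$ the *mass* of $I$, and write $\eta(x)$ for the vector of class probabilities at $x$. Almost surely the test differs from all training values, so point partitions and representativeness values do not affect its prediction.

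The first $t$ values cut the line into open intervals, called *gaps*. Each new example splits a gap into two *children*. An interval is *short* if its length is at most $D$. A gap is *pure* if it is short and the examples at its ends have the same class. Initially the whole line is undetermined, and the update of [10, Fig. 4] reads as follows.

* The children of a labeled gap keep its label.
* If an undetermined gap has exactly one pure child, that child is labeled with the class of its ends.
* If it has two pure children, at least one of them is labeled in this way.
* All other children remain undetermined.

The third case is a *tie*, and its treatment is left open in [10, Fig. 4]. We allow any rule based on the examples seen so far. The rule that labels both children is called *two-sided*. It corresponds to the joining of nearby points used in the proofs of [10].

After $m$ examples, let $\mathrm{err}(m)$ be the probability that the test has a label different from $Y$, and $\mathrm{und}(m)$ the probability that it has no label. Both include the randomness of training. Since labels are permanent, $\mathrm{err}(m)$ increases to a limit $\mathrm{err}(\infty)$.

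Some restriction on the concept is needed even without noise. Let $\mu$ be uniform and $D=1$, with one class on the middle third and another on the outer thirds. With probability $2/9$ the first two examples enclose the middle third, which is then mislabeled forever. The following condition excludes this configuration.

**Definition.** A concept $h:[0,1]\to\{1,\dots,K\}$ is *$D$-convex* if $x<y<z\le x+D$ and $h(x)=h(z)$ imply $h(y)=h(x)$. Its *breakpoints* are the points where it is not locally constant. An example $(x,y)$ is *bad* if $y\ne h(x)$, and *good* otherwise. We put
$$\nu(I)=P(X\in I,\ Y\ne h(X)),\qquad \epsilon=\nu([0,1]).$$

Each class occupies an interval within any short interval. Hence a short interval contains at most $K-1$ breakpoints.

## 3 Theoretical Evaluation under Noise

We fix a $D$-convex concept $h$ and follow the nested sequence of gaps that contain the test. The letter $C$ denotes absolute constants, which may change from line to line.

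**Lemma 1.** Let $\mathcal N$ be the family of short intervals, or the family of short intervals without breakpoints. Put
$$I^-(v)=\{u<v:(u,v)\in\mathcal N\},\qquad I^+(v)=\{u>v:(v,u)\in\mathcal N\}.$$
Almost surely the test has a first gap in $\mathcal N$. If $V$ is its older end and $U$ its younger end, then $(V,X,U)$ has the following law. Draw $V$ from $\mu$, draw a fair sign, and draw two independent points from $\mu$ conditioned on $I^\pm(V)$. The one nearer to $V$ is $X$ and the other is $U$.

**Proof.** Both windows have positive mass for $\mu$-almost every $v$. Let $v$ be one of $X_1,\dots,X_{t-1}$, and let $X_t=u\in I^-(v)$. Then $(u,v)$ is a gap with parent outside $\mathcal N$ exactly when the other $t-2$ values avoid $I^-(v)$. With $q=\mu(I^-(v))$, the density of $(V,X,U)$ relative to $\mu^3$ on $u<x<v$ is therefore
$$\sum_{t\ge2}(t-1)(1-q)^{t-2}=q^{-2}.$$
This has total mass $1/2$. The other orientation is symmetric. $\Box$

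Given all feature values, the classes are independent with laws $\eta(\cdot)$. In particular, the example at $V$ is bad with probability $\epsilon$.

Let $G_0\supset G_1\supset\cdots$ be the gaps of the test, starting from the first short one. Let $W_j$ be the value that splits $G_{j-1}$, and put $\rho_j=\nu(G_j)/\mu(G_j)$. The $\sigma$-field $\mathcal F_j$ records the gaps of the test up to $G_j$, their birth times and the classes of their ends.

**Lemma 2.** Given $\mathcal F_j$, the test and the later examples falling in $G_j$ are independent, with law $P$ conditioned on $G_j$. Consequently:

(a) $(\rho_j)$ is a martingale with mean $\epsilon$.

(b) Independently of $\mathcal F_j$, the gap $G_{j+1}$ keeps the left or the right end of $G_j$ with equal probabilities, and $B_{j+1}=\mu(G_{j+1})/\mu(G_j)$ has density $2b$ on $[0,1]$. Thus $EB_j=2/3$, and $-\ln B_j$ has mean $1/2$ and variance $1/4$.

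(c) Given $\mathcal F_j$, the gap $G_{j+2}$ is pure with probability at least $1/(3K^2)$.

**Proof.** The recorded history restricts the test only through $X\in G_j$, and does not involve later examples. This gives the first assertion. Part (a) follows because $\rho_j$ is the conditional probability that the test is bad. For (b), observe that $X$ and $W_{j+1}$ are independent and uniform when $G_j$ is parametrized by mass. For (c), the test and the next two examples in $G_j$ share a class with probability at least $K^{-2}$. In that case the test lies between the other two with probability $1/3$. $\Box$

Call $(i,j)$, with $j\ge i+2$, a *hit* if the ends of $G_j$ are $W_{i+1}$ and $W_j$, and both are bad.

**Lemma 3.** Given $\mathcal F_i$, the expected number of later gaps of the test that join a specified end of $G_i$ to a bad example is $\rho_i$. Moreover, for every function $\varphi\ge0$,
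$$E\Big[\sum_{j:\,(i,j)\text{ hit}}\varphi(W_{i+1},W_j)\,\Big|\,\mathcal F_i\Big]=\frac1{\mu(G_i)^2}\iint_{G_i\times G_i}\varphi\,d\nu\,d\nu. \tag{1}$$

**Proof.** Let $q$ be the relative mass between the specified end and a point $v\in G_i$. Suppose that the $t$-th example falling in $G_i$ is at $v$. It forms a gap of the test with that end with probability $(1-q)^{t-1}q$. The sum over $t$ is one. Hence the bad partners of the end have intensity $d\nu/\mu(G_i)$.

Now apply this to the end $W_{i+1}$ in each child of $G_i$. The test lies in a child with probability equal to its relative mass, so the two children together again give intensity $d\nu/\mu(G_i)$. Integrating over a bad $W_{i+1}$ gives (1). $\Box$

The next lemma is the source of the square root.

**Lemma 4.** Let $T\ge2$. Given $\mathcal F_0$, the probability of a hit $(i,j)$ with $j\le T$ is at most
$$\big(\sqrt{T/2}+CT^{4/9}\big)\rho_0.$$
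The same holds when the sequence is restarted at a stopping time.

**Proof.** All expectations are conditional on $\mathcal F_0$. Put
$$A=\lceil\log_2T\rceil,\qquad \delta=T^{-1/18},\qquad \lambda_j=\sqrt{(T-j+A^2)/2}.$$
Call a hit with $j\le T$ *quick* if $j-i\le2A$. In any other such hit, a bad $W_{i+1}$ remains an end for at least $A$ further steps. By Lemma 2, these hits have total probability at most $T2^{-A}\rho_0\le\rho_0$.

Let $\tau$ be the first $j\le T$ at which a quick hit $(i,j)$ occurs or $\lambda_j\rho_j\ge1$. If there is none, put $\tau=T$. A quick hit satisfies $\lambda_i\le\lambda_j+1$, and always $1\le y+(1-y)_+$. Therefore
$$\Pr(\text{quick hit})\le E[(\lambda_\tau+1)\rho_\tau]+E\sum_{i<\tau}Q_i, \tag{2}$$
where
$$Q_i=E\Big[\sum_{j:\,(i,j)\text{ hit}}(1-\lambda_i\rho_j)_+\,\Big|\,\mathcal F_i\Big].$$

Fix $i<\tau$ and write $\rho=\rho_i$ and $\lambda=\lambda_i$, so that $\lambda\rho<1$. Parametrize $G_i$ by relative mass $w\in[0,1]$. Let $M(w)$ be the $\nu$-measure of the part to the left of $w$, divided by $\mu(G_i)$. By (1),
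$$Q_i=\iint\Big(1-\lambda\,\frac{M(v)-M(w)}{v-w}\Big)_+dM(v)\,dM(w).$$

Suppose first that $|M(w)-\rho w|\le\delta^2\rho$ for all $w$. The pairs with $|v-w|<\delta$ then have measure at most $4\delta\rho^2$. For the other pairs, the difference quotient is at least $(1-2\delta)\rho$. Hence
$$Q_i\le\rho^2(1-\lambda\rho)+6\delta\rho^2\le(1+24\delta)\frac{\rho}{4\lambda}.$$

Otherwise, $|M(w)-\rho w|$ exceeds $\delta^2\rho$ somewhere. The function $M(w)-\rho w$ vanishes at $0$ and $1$ and has slope at least $-\rho$. The graph of its absolute value therefore lies above a triangle of height $\delta^2\rho$ and base $\delta^2$. It follows that
$$E\big[|\rho_{i+1}-\rho_i|\,\big|\,\mathcal F_i\big]=2\int_0^1|M(w)-\rho w|\,dw\ge\delta^4\rho,$$
and so
$$Q_i\le\rho^2\le\delta^{-8}E[(\rho_{i+1}-\rho_i)^2\mid\mathcal F_i].$$

The squared martingale increments have expected sum at most $E\rho_T^2\le\rho_0$. Also $\lambda_i-\lambda_{i+1}\ge1/(4\lambda_i)$, so
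$$\lambda_j\rho_j+\sum_{i<j}\frac{\rho_i}{4\lambda_i}$$
is a supermartingale. By optional stopping, (2) is at most $\big(1+(1+24\delta)\lambda_0+\delta^{-8}\big)\rho_0$. Since $\lambda_0\le\sqrt{T/2}+A$, the bound follows. The conditional laws in Lemmas 2 and 3 remain valid at stopping times, which gives the last assertion. $\Box$

**Theorem 1.** For every tie rule, every $P$, every $D$-convex $h$ and every $m$,
$$\mathrm{err}(m)\le\Big(\sqrt{\ln K}+C(\ln K)^{4/9}\Big)\,\epsilon,$$
$$\mathrm{und}(m)\le2\epsilon+\lceil1/D\rceil\,\frac{2K+1+\ln(m+1)}{m+1}.$$
Moreover, $\mathrm{und}(m)\to0$.

**Proof.** The test is bad with probability $\epsilon$. Suppose that it is good and is mislabeled at the birth of a pure gap $H$. By convexity, $H$ has a bad end. There are three cases.

*Case 1: exactly one end of $H$ is bad.* Say it is the left end, $Z_t=(x,a)$. Let
$$\xi=\inf\{z\in(x,x+D]:h(z)=a\},$$
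with $\xi=x$ if the set is empty. This point depends only on $Z_t$. Convexity forces $X\in(x,\xi]$. The interval $(x,\xi)$ lies in $H$, so it contains none of $X_1,\dots,X_{t-1}$. With $q=\mu((x,\xi))$, these two events have probability $q(1-q)^{t-1}$. Summing over $t$ and integrating over bad $(x,a)$ gives at most $\epsilon$. The two orientations contribute at most $2\epsilon$.

*Case 2: both ends are bad, and $H$ contains no breakpoint.* Let $\mathcal N$ be the family of short intervals without breakpoints. Consider the first gap of the test that belongs to $\mathcal N$ and has two bad ends. By Lemma 1, its parent is outside $\mathcal N$ with probability at most $\epsilon$.

Otherwise, the following event $E_t$ occurs at its birth time $t$. The gap of the test at time $t-1$ is undetermined, belongs to $\mathcal N$, and has exactly one bad end. The example $Z_t$ falls in it and is bad. The test is good and lies between $X_t$ and the bad end.

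Exchange $Z$ and $Z_t$. This preserves probability and the history before time $t$. Now the test lies between a good example and the good end. That child is pure and the other is not, so the test receives its label exactly at time $t$. The exchanged events are thus disjoint, and their test is bad. Hence $\sum_t\Pr(E_t)\le\epsilon$.

*Case 3: both ends are bad, and $H$ contains a breakpoint.* Let $N$ be the first $j$ for which $G_j$ has no breakpoint. By Lemma 1, the possibility $H=G_0$ contributes at most $\epsilon$. By Lemma 3, the possibility that $H$ shares exactly one end with $G_0$ contributes at most $2\epsilon$. It remains to bound the probability of a hit $(i,j)$ with $j<N$.

Put $L=\ln K$. Let $S$ be a stopping time and $y>0$. On $S<\infty$, the points of $G_S$ within relative mass $y$ of a breakpoint in $G_S$ have relative mass at most $2Ky$. Therefore
$$\Pr(N>S+j\mid\mathcal F_S)\le2Ky+\Pr(B_1\cdots B_j>y). \tag{3}$$
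For $y=(2/3)^{j/2}$, Markov's inequality bounds this by $(2K+1)(2/3)^{j/2}$. Consequently $E[(N-S)_+\mid\mathcal F_S]\le CL$.

Apply this at the first time that $\rho_i>y$, which is finite with probability at most $\epsilon/y$. We obtain
$$E\,\#\{i<N:\rho_i>y\}\le CL\epsilon/y.$$
From now on, let $S$ be the first time that $\rho_i>1/L$. By (1), the expected number of hits with $i<\min(S,N)$ is
$$E\sum_{i<\min(S,N)}\rho_i^2\le\int_0^{1/L}2y\,\frac{CL\epsilon}{y}\,dy=2C\epsilon.$$

For the hits with $i\ge S$, take $T=\lceil2L+L^{8/9}\rceil$. Use (3) with $j=T$ and $y=1/(KL)$. The variable $-\ln(B_1\cdots B_T)$ has mean $T/2$ and variance $T/4$, so Chebyshev's inequality gives
$$\Pr(N>S+T\mid\mathcal F_S)\le CL^{-7/9}\le CL^{2/9}\rho_S.$$
For bounded $L$ this holds by enlarging $C$. If instead $N\le S+T$, the hit is covered by Lemma 4, which gives at most $(\sqrt L+CL^{4/9})\rho_S$. Since $E[\rho_S;\,S<\infty]\le\epsilon$, the bound on $\mathrm{err}(m)$ follows.

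*The undetermined part.* Cut $[0,1]$ into $\lceil1/D\rceil$ equal pieces, and then at the breakpoints. This gives at most $K\lceil1/D\rceil$ cells. By exchangeability, the test is leftmost or rightmost in its cell with probability at most $2K\lceil1/D\rceil/(m+1)$, and it has a bad neighbor with probability at most $2\epsilon$. In all other cases its gap is pure.

A pure gap stays undetermined only through a tie. The number of such gaps can increase only when a gap longer than $D$ splits into two short children. These parents are pairwise disjoint, so the number never exceeds $1/D$. The largest of $m+1$ uniform spacings has mean $\frac1{m+1}\sum_{i=1}^{m+1}\frac1i$. Thus the pure undetermined gaps have expected total mass at most
$$\frac{1+\ln(m+1)}{D(m+1)}. \tag{4}$$
This proves the second bound.

Finally, by Lemma 2(c), infinitely many $G_j$ are pure almost surely. When a pure $G_{j+1}$ follows an impure $G_j$, there is no tie, and the test has a label from then on. A test that is never labeled must therefore stay in pure undetermined gaps. By (4), this has probability zero. $\Box$

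To show that the constant is sharp, we use noise that becomes more concentrated as the gap shrinks.

**Theorem 2.** For every $D$ and every tie rule, the supremum of $\mathrm{err}(m)/\epsilon$ over all $m$, all $P$ and all $D$-convex $h$ with $\epsilon>0$ is $(1+o(1))\sqrt{\ln K}$ as $K\to\infty$.

**Proof.** Only the lower bound remains. Take $X$ uniform on $[0,D]$ and rescale so that $D=1$. All bounded gaps are then short. No tie ever occurs, and the test receives the class of its first pure gap.

Fix $r\in(0,1)$ and an integer $J\ge1$, and put
$$d=\lfloor\log_2(K-1)\rfloor,\quad L=d\ln2,\quad \theta=\ln\frac1r,\quad \Sigma=\sum_{i=0}^{J-1}r^{2i},\quad \epsilon_0=\sqrt{\frac{\theta\Sigma}{2L}}.$$
Choose integers $0=d_0<\dots<d_J=d$ with $d_{i+1}-d_i\sim d\,r^{2i}/\Sigma$, and let $\ell_i=d_i\ln2$. The *cells of generation $i$* are the dyadic intervals of length $e^{-\ell_i}$. The concept $h$ gives a different class to each cell of generation $J$. It is $D$-convex, and at least one class, denoted $*$, is unused.

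We choose $P$ at random. *Keep* each cell of generations $1,\dots,J$ independently with probability $r$. At a point whose $J$ cells are all kept, the class is $*$ with probability $\epsilon_0r^{-J}$, which is less than one for large $K$. In all other cases the class is given by $h$. Thus $E\epsilon=\epsilon_0$.

In this proof, start the sequence $G_j$ from the whole line. Lemma 2(b) still applies. With probability $1-o(1)$, the following hold for all $1\le j\le2L$ and $i<J$.

1. $|\ln\mu(G_{j-1})+j/2|\le L^{2/3}/4$.
2. $X$ is farther than $\exp(-\ell_i-L^{2/3}/4)$ from the ends of its cell of generation $i$.
3. $W_j$ is farther than $\mu(G_{j-1})/L^2$ from $X$ and from the ends of $G_{j-1}$.
4. $W_j$ remains an end for at most $\ln^2L$ steps.

The first statement follows from Kolmogorov's inequality, and the others from union bounds. Condition on feature values that satisfy them.

Let *phase $i$* consist of the $W_j$ with $2\ell_i+L^{2/3}<j\le2\ell_{i+1}-L^{2/3}$. It has $t_i\sim2Lr^{2i}/\Sigma$ points. By statements 1–3, each of them lies in the test's cell of generation $i$. It shares its cell of generation $i+1$ neither with the test nor with any other point of any phase.

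Condition also on which cells of the test are kept. Call phase $i$ *active* if those of generations $1,\dots,i$ are all kept, an event of probability $r^i$. The points of the active phases are then bad independently, with probability $q_i=\epsilon_0r^{-i}$ in phase $i$.

Join two points of phase $i$ if they are the ends of some $G_j$. By statement 4, this graph has $e_i\sim t_i$ edges and $a_i=O(L\ln^2L)$ pairs of adjacent edges. By Janson's inequality [2, Theorem 8.1.1], the probability that no edge has two bad ends lies between
$$(1-q_i^2)^{e_i}\quad\text{and}\quad\exp(-e_iq_i^2+a_iq_i^3).$$
Both bounds tend to $e^{-\theta}=r$. So some phase produces a gap of the test with two bad ends with probability
$$\sum_{i=0}^{J-1}r^i\cdot r^i(1-r)+o(1)=(1-r)\Sigma+o(1).$$

The ends of such a gap lie in different cells of generation $J$. The same is true of any earlier pure gap of the test, whose class must therefore also be $*$. Hence the test is labeled $*$. Since $\Pr(Y=*)=\epsilon_0=o(1)$, we obtain
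$$\frac{E\,\mathrm{err}(\infty)}{E\epsilon}\ge(1-o(1))\sqrt{\frac{2(1-r)(1-r^{2J})}{(1+r)\ln(1/r)}}\;\sqrt L.$$
Some realization of $P$ with $\epsilon>0$ attains at least this ratio, and a large finite $m$ approaches it. The first square root tends to one when $J\to\infty$ and then $r\to1$. $\Box$

We now turn to a fixed distribution and small $D$. For a probability vector $p$, define
$$\psi(x)=\frac{x^2}{1+2x},\qquad g_a(p)=\frac{\psi(p_a)}{\sum_b\psi(p_b)},\qquad R_{\rm CFP}=1-E\sum_a\eta_a(X)\,g_a(\eta(X)).$$

**Theorem 3.** Under the two-sided rule, $\mathrm{err}(\infty)\to R_{\rm CFP}$ as $D\to0$, for every $P$. If $\eta$ is constant, equality holds for every $D$.

**Proof.** The test receives the class of the first pure $G_j$. Suppose first that $\eta\equiv p$. Let $v_a$ be the expected number of $j\ge0$ for which no gap before $G_j$ is pure and the older end of $G_j$ has class $a$. By Lemma 2(c), $v=\sum_av_a$ is finite. The class of the younger end is a fresh draw from $p$, and a fair coin decides which end survives. Hence
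$$v_a=p_a+\tfrac12v_a(1-p_a)+\tfrac12(v-v_a)p_a,$$
that is, $v_a=(2+v)p_a/(1+2p_a)$. The final label is $a$ with probability $v_ap_a$. These probabilities sum to one, so they equal $g_a(p)$.

For general $\eta$, let $V$ and $U$ be the older and younger ends of $G_0$, and put
$$\omega=E\|\eta(U)-\eta(V)\|_1+E\|\eta(X)-\eta(V)\|_1.$$
By Lemma 1,
$$\omega=\sum_\pm\int\frac1{\mu(I^\pm(v))}\int_{I^\pm(v)}\|\eta(u)-\eta(v)\|_1\,d\mu(u)\,d\mu(v).$$
When the line is parametrized by mass, the windows are one-sided intervals shrinking to $v$. Lebesgue's differentiation theorem and bounded convergence give $\omega\to0$.

By Lemma 2, $(V,W_j)$ has the same law as $(V,X)$. Given all feature values, couple the classes at $U,W_1,\dots,W_{2k}$ and $X$ with independent draws from $\eta(V)$. The coupling fails with probability at most $(2k+1)\omega$. The coins of Lemma 2(b) are independent of $V$. So, given $V$, the coupled process is the one already solved, with $p=\eta(V)$. It has no pure gap by step $2k$ with probability at most $(1-1/(3K^2))^k$. Since $V$ has law $\mu$, letting $D\to0$ and then $k\to\infty$ proves the theorem. $\Box$

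Let $R^*=E[1-\max_a\eta_a(X)]$ be the Bayes error of the feature. A plurality of three draws from $p$, with ties broken uniformly, returns $a$ with probability
$$t_a(p)=p_a(1+p_a-\sigma),\qquad \sigma=\sum_bp_b^2.$$
The limiting error $R_{\rm 3NN}$ of the three nearest neighbor rule is given by the formula for $R_{\rm CFP}$ with $t$ in place of $g$.

**Theorem 4.** For every $K$ and $P$,
$$R_{\rm CFP}\le R_{\rm 3NN}\qquad\text{and}\qquad R_{\rm CFP}\le\frac{17+7\sqrt7}{27}\,R^*.$$
The first inequality is an equality for $K=2$. The constant $1.3155\ldots$ is the best possible for every $K$.

**Proof.** It suffices to consider a fixed $p$, omitting classes of probability zero. The ratio $t_a/g_a$ is proportional to $(1-\sigma)/p_a+2p_a+3-2\sigma$. For distinct classes with $p_a\ge p_b$, these quantities differ by
$$(p_a-p_b)\Big(2-\frac{1-\sigma}{p_ap_b}\Big)\le0,$$
because $1-\sigma\ge2p_ap_b$. So $g_a/t_a$ is a nondecreasing function of $p_a$, and the two have nonnegative covariance under $t$. This says that $\sum p_ag_a\ge\sum p_at_a$. With two classes the difference is zero, and $g=t$.

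For the second inequality, let $x=p_1$ be the largest probability. For $0<y\le\min(x,1-x)$, put
$$F(x,y)=\frac{y(x-y)(1+2x)}{y+x(x+y)}.$$
The value $F(cx,cy)$ is nondecreasing in $c>0$, so $F$ is largest on the line $x+y=1$. There it equals $(4x^2-1)(1-x)$. Its maximum is $\kappa=(7\sqrt7-10)/27$, attained at $x=(2+\sqrt7)/6$. The inequality $F(x,p_a)\le\kappa$ rearranges to
$$(x-p_a)\psi(p_a)\le\kappa\big[(1-x)\psi(p_a)+p_a\psi(x)\big].$$
Summing over $a\ne1$ and dividing by $\sum_a\psi(p_a)$ gives $x-\sum_ap_ag_a\le\kappa(1-x)$, as required. Two classes with the maximizing probabilities give equality. $\Box$

With three or more classes, the limit can be approached slowly.

**Theorem 5.** Use the two-sided rule, and let $\eta\equiv p$ with $K\ge3$ positive entries. Then $\mathrm{und}(m)=\Theta(m^{s-1})$, where $s\in(0,1)$ solves
$$\sum_a\frac{p_a}{s+2p_a}=1.$$
For equally likely classes, the rate is $m^{-2/K}$.

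**Proof.** The left side decreases from $K/2$ at $s=0$ to less than one at $s=1$, so the root exists and is unique. Put $u_a=1/(s+2p_a)$. Give a short undetermined gap with end classes $a\ne b$ the value $u_a+u_b$, and give labeled gaps the value zero. Since
$$\sum_{c\ne a}p_c(u_a+u_c)=1+(1-2p_a)u_a=(1+s)u_a,$$
one split multiplies the expected value by $1+s$.

If $j$ examples fall in the gap, the number that follow the first one into a given child is uniform on $\{0,\dots,j-1\}$. By induction, the expected total value is multiplied by $c_j$, where $c_0=1$ and
$$c_j=\frac{1+s}{j}\sum_{i<j}c_i=\binom{j+s}{j}=\Theta\big((j+1)^s\big).$$
The test is equally likely to lie in each of the $j+1$ resulting gaps, independently of the arrival order and the classes. It is therefore undetermined with probability $\Theta((j+1)^{s-1})$.

Apply this to $G_0$, which is impure with probability $1-\sigma>0$. Since $j\le m$, the lower bound follows.

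For the upper bound, $G_0$ is born after time $m/2$ with probability $O(1/m)$, by the cell argument in Theorem 1. Otherwise $j$ dominates a binomial variable with $\lceil m/2\rceil$ trials and success probability $\mu(G_0)$. Then $1/(j+1)$ has conditional mean at most $2/(m\mu(G_0))$. By Jensen's inequality, the contribution is $O(m^{s-1}E\mu(G_0)^{s-1})$.

By Lemma 1, $\mu(G_0)$ is $\mu(I^\pm(V))$ times an independent factor with density $2b$. Considering each of $\lceil1/D\rceil$ equal pieces of $[0,1]$ gives $\Pr(\mu(I^\pm(V))\le y)\le\lceil1/D\rceil y$. The expectation is thus finite, because $s>0$. $\Box$

Finally, consider the complete algorithm with $n$ features. Each feature has an atomless law, and their dependence is arbitrary. As in [10, Fig. 2], a weight is multiplied by $1+\Delta$ when its feature predicts the next example correctly, and by $1-\Delta$ otherwise. Conditionally on the training sequence, let $R_f$ be the error of the final labeling of feature $f$. Let $R(m)$ be the conditional probability that the vote after $m$ examples fails to return $Y$.

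**Theorem 6.** For every $\Delta\in(0,1)$ and every tie rule, $R(m)\to\min_fR_f$ in probability. Under the two-sided rule, with a common limit $D$,
$$\lim_{D\to0}\lim_{m\to\infty}ER(m)=\min_fR_{\rm CFP}(f).$$

**Proof.** Let $\Gamma_{f,m}$ be the set of examples that feature $f$ classifies correctly at time $m$. Up to null sets it increases to a set $\Gamma_f$, of probability $1-R_f$ by Theorem 1. The weights are proportional to $\beta^{N_f(m)}$, where
$$\beta=\frac{1+\Delta}{1-\Delta},\qquad N_f(m)=\sum_{t\le m}\mathbf 1[Z_t\in\Gamma_{f,t-1}].$$
The strong law for bounded martingale differences gives $N_f(m)/m\to1-R_f$. So a heaviest feature eventually minimizes $R_f$.

We claim that, for any $f$ and $f'$,
$$\Pr\big(P(\Gamma_f\triangle\Gamma_{f'})>0,\ |N_f(m)-N_{f'}(m)|\le\log_\beta n\big)\to0. \tag{5}$$
Where $R_f\ne R_{f'}$, this follows from the strong law. Where $R_f=R_{f'}$, both set differences have positive probability. It is therefore enough to treat, for each fixed $\alpha>0$, the event that both differences of $\Gamma_{f,m-T}$ and $\Gamma_{f',m-T}$ have probability at least $\alpha$.

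For fixed $T$, with probability tending to one, the last $T$ examples all fall where both features were labeled at time $m-T$. The last $T$ increments of $N_f-N_{f'}$ then equal
$$\mathbf 1[Z_t\in\Gamma_{f,m-T}]-\mathbf 1[Z_t\in\Gamma_{f',m-T}].$$
Given the first $m-T$ examples, these variables are independent, identically distributed and bounded, with variance at least $2\alpha$. By the Berry–Esseen theorem, their sum lies in any given interval of fixed length with probability $O_\alpha(T^{-1/2})$. Letting $m\to\infty$ and then $T\to\infty$ proves (5).

Let $f$ be a heaviest feature, with weight $w$. By (5), with probability tending to one, every other feature either has $\Gamma_{f'}=\Gamma_f$ up to a null set or has weight less than $w/n$. The features of the second kind together weigh less than $w$. Hence, on a test that is labeled in all features, the vote is correct exactly when $f$ is correct. The remaining tests have vanishing probability by Theorem 1. This proves the first assertion.

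Under the two-sided rule, the final label at $x$ depends only on the subsequence of examples that fall in $[x-D,x+D]$. Subsequences in disjoint windows are independent. Hence $\operatorname{Var}R_f\le\Pr(|X_f-X_f'|\le2D)\to0$, where $X_f$ and $X_f'$ are independent values of feature $f$. By Theorem 3, $R_f\to R_{\rm CFP}(f)$ in probability, and the second assertion follows. $\Box$

In particular, the limiting expected error of the complete algorithm satisfies the first bound of Theorem 1 for every feature at once.

## 4 Related Work

**Feature Partitioning:** The algorithm is due to Şirin and Güvenir [10, 6], and voting feature intervals [4] is a later relative. The analysis in [10] bounds the number of noise-free examples needed to cover the feature lines. We know of no earlier bound on the error of the update rule under noise.

**Irrevocable Labeling:** The closest result known to us is Tao's analysis of *random probes with elimination* [11]. That algorithm reveals labels in random order and permanently accepts everything they imply by monotonicity. Its expected error is at most twice that of the best monotone two-class classifier, and the factor two is tight. For two classes, CFP acts as the one-dimensional version of this algorithm inside a short undetermined gap whose ends differ.

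Theorem 1 gives a purely multiplicative guarantee without monotonicity, for any number of classes, and without knowledge of the number or order of the class intervals. Theorem 2 shows that the factor is then unbounded and identifies its growth. Cases 1 and 2 of the proof are in the spirit of [11] and of the symmetry arguments for random pivoting in [1]. The growth comes entirely from Case 3.

**Nearest Neighbor Rules:** Cover and Hart [3] bounded the limiting error of the nearest neighbor rule by twice the Bayes error. The distribution-free theory, including the three neighbor limit for two classes, is presented in [5]. The coupling in Theorem 3 is the standard one from that theory, and the constant $1.316$ is classical for three neighbors and two classes. The new points are the law $g$, its relation to three neighbors, and the validity of that constant for CFP with any number of classes.

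**Weighted Voting:** After normalization, the CFP weights are those of the weighted majority algorithm [8], whose preference for the best expert is well known. Theorem 6 also covers equally accurate features whose partitions are still changing. It places the limit of CFP beside the one-feature rules of Holte [7].

**Martingale Methods:** Lemma 4 follows Burkholder's method of constructing a suitable supermartingale [9]. The bound on $\sum\rho_i^2$ in Theorem 1 is the usual stopping time proof of the Carleson embedding inequality. The recurrence in Theorem 5 is of the quicksort type.

## 5 Numerical Evaluation

Table 1 evaluates the formulas when one class has probability $0.8$ everywhere and the other classes share the remainder equally. The entries are computed from Theorems 3 and 5 and the nearest neighbor limits. They are not experimental measurements.

Table 1: Limiting error (%) under symmetric noise, and the exponent $s$

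| Classes | Bayes | 1-NN | 3-NN | CFP | $s$ |
|---|---|---|---|---|---|
| 2 | 20.0 | 32.0 | 26.2 | 26.2 | – |
| 3 | 20.0 | 34.0 | 26.2 | 24.4 | 0.17 |
| 10 | 20.0 | 35.6 | 25.9 | 21.3 | 0.30 |
| $K\to\infty$ | 20.0 | 36.0 | 25.8 | 20.0 | 0.34 |

When noise is spread over many classes, two bad examples seldom agree, and CFP approaches the Bayes error. The distributions of Theorem 2 have the opposite structure. There all bad examples agree, while the good examples are divided among many classes.

## 6 Conclusion

The CFP update rule tolerates arbitrary label noise without ever revising an interval. Its worst-case amplification of the noise is asymptotically $\sqrt{\ln K}$, however ties are resolved. With two-sided generalization, a small generalization limit and two classes, the complete algorithm has the limiting error of three nearest neighbors on its best feature.

The analysis does not cover discrete features, where repeated values make the representativeness counts relevant. The exact law of Theorem 3 has been derived only for the two-sided rule. The exact amplification factor for a fixed number of classes, even two, remains open.
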